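# The price of an unknown design in derivative estimation and variable screening under hierarchical composition models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Screening tests built on deep networks judge a variable by a partial derivative of a regression function that follows a hierarchical composition model. The regression function can be estimated at the rate $n^{-\kappa/(2\kappa+1)}$, where $\kappa$ is the dimension-adjusted smoothness, whether or not the law of the covariates is known. We show that derivatives behave differently. Suppose that the design density is unknown and merely bounded above and below, and that $n$ of $N$ observations carry a response. We determine the minimax exponent for derivatives of every order $s$ below the smallest component smoothness $\underline\beta$. The rate is the sum of an explicit known-design rate and a design term $N^{-\kappa(1-s/\underline\beta)}$, which can dominate by a power of $n$. Our main tool is a new lower bound: a sum of two smooth functions of disjoint variables can conceal any perturbation of size $N^{-\kappa-\eta}$, even when the density is arbitrarily close to uniform. Balancing weights give the matching upper bound. We deduce how many unlabeled covariates remove the design term, the detection boundary for screening when that term dominates, and the minimax exponent for weighted average derivatives.

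*Keywords:* Derivative estimation, hierarchical composition, minimax rate, unknown design, semi-supervised learning, variable screening.

## 1 Introduction

### 1.1 Background

A hierarchical composition model builds a regression function from $\beta$-smooth components of $p$ variables, with $(\beta,p)$ in a finite set $\mathcal P$. Deep networks estimate such functions, up to logarithms, at the rate $\nu_n=n^{-\kappa/(2\kappa+1)}$, where $\kappa=\min_{\mathcal P}\beta/p$ (Schmidt-Hieber, 2020; Kohler and Langer, 2021; Fan and Gu, 2024). No smoothness of the design density is needed.

Fan, Wang and Zhao (2024) used this theory for conditional screening. They regress a response on proxies of latent factors and one candidate variable, and test whether the derivative in that variable vanishes. Their derivative estimator is a kernel-smoothed network, with an error bound of order $\nu_n/h$ plus a smoothing bias. Their test is analyzed for $\kappa>1/2$, and assumes that a score function of the design is itself compositional. This leaves two questions. How well can the derivative be estimated? And what remains possible when the design has no regularity, as regression theory permits?

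For a single Hölder class, Stone (1982) answered both: a derivative of order $s$ has rate $n^{-(\beta-s)/(2\beta+p)}$, and the design plays no role. Recent derivative bounds for deep networks also concern such classes (Ding et al., 2024; Xu and Yang, 2026). For structured classes less is known. Liu, Li and Li (2023) obtain optimal derivative rates in spline ANOVA models under a uniform design. Wahl (2014) and van de Geer and Muro (2015) give sufficient conditions under which one additive component can be estimated as if the others were known.

The closest lower bounds come from functional estimation. Robins et al. (2009) perturb two nuisance functions jointly. When one has no smoothness, their bound becomes $n^{-2\kappa/(2\kappa+1)}$ for $\kappa<1/2$, which is polynomially below the bound $n^{-\kappa-\eta}$ proved here for sums of two components. Design regularity also enters the recent results of Ferrere, Gamboa and Loubes (2026) on additive regression and of Hou and Li (2026) on treatment effects. An unknown covariance creates a related obstacle in high-dimensional linear regression (Verzelen and Gassiat, 2018; Kong and Valiant, 2018).

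### 1.2 Our method and contribution

Let $\underline\beta=\min_{\mathcal P}\beta$, $q=1/\kappa$ and $1\le s<\underline\beta$. Define

$$
r_n=\max_{(\beta,p)\in\mathcal P}n^{-\frac{\beta-s}{2\beta+(p\vee q)}},\qquad d_N=N^{-\kappa(1-s/\underline\beta)} . \tag{1}
$$

Our main result is that, under an unknown design, the minimax $L_2$ rate for derivatives of order $s$ is $r_n+d_N$. The first term is sharp up to constants. The second is sharp up to a factor $N^{\eta}$, for every $\eta>0$. The result has three parts.

1) **A lower bound for unknown designs.** We construct priors on the density and on the regression function that hide an arbitrary small perturbation. The construction matches posterior moments of any fixed order on all small configurations of nearby observations at once. Moment matching goes back to Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011). To solve the resulting nonlinear equations, we adapt the argument of Erdős, Lovász and Spencer (1979) on the independence of graph homomorphism counts.

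2) **A matching estimator.** We split the derivative into frequency bands and fit each band separately. The observations are reweighted to imitate Lebesgue measure, following the idea of minimax balancing weights (Hirshberg and Wager, 2021). The density is never estimated.

3) **Consequences for screening.** When $d_N$ dominates, detecting a nonzero derivative has the same exponent as estimating it. Weighted average derivatives have rate $n^{-1/2}+N^{-\kappa}$, up to subpolynomial factors. Our estimator also improves polynomially on the bound of Fan, Wang and Zhao (2024), unless a least smooth component determines $\kappa$.

### 1.3 Notation and organization

Let $\mathcal X=[0,1]^D$. The norm $\|\cdot\|$ is that of $L_2$ for Lebesgue measure, and $\mathbb P_N$ averages over all $N$ covariates. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on fixed model parameters. Throughout, $n$ is sufficiently large.

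Section 2 constructs the estimator, Section 3 states the results and Section 4 concludes. Sections A and B contain supporting lemmas, and Section C proves the theorems.

## 2 Derivative estimator

### 2.1 Regression model

Fix $C_{\mathcal H}\ge2$. For $\beta>1$, call $g:\mathbb R^p\to\mathbb R$ *$(\beta,p)$-smooth* if the following are all bounded by $C_{\mathcal H}$:

- the value $|g(0)|$;
- the partial derivatives of orders $1,\dots,\lceil\beta\rceil-1$;
- the Hölder constants, with exponent $\beta+1-\lceil\beta\rceil$, of the derivatives of order $\lceil\beta\rceil-1$.

Let $\mathcal H_0$ consist of the coordinate functions on $\mathcal X$, and let

$$
\mathcal H_l=\{g(f_1,\dots,f_p):\ g\text{ is }(\beta,p)\text{-smooth for some }(\beta,p)\in\mathcal P,\ f_i\in\mathcal H_{l-1}\}.
$$

These classes increase with $l$. We fix $l$ and write $\mathcal H=\mathcal H_l$. A member of $\mathcal H$ is specified by one of finitely many trees, together with a $(\beta_v,p_v)$-smooth function $g_v$ at each node $v$. Let $(\beta_*,p_*)\in\mathcal P$ attain $\kappa$.

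The pairs $(X_i,Y_i)$ are i.i.d. We observe $X_1,\dots,X_N$ and $Y_1,\dots,Y_n$, where $N\ge n$. The target is $\partial^\alpha m$, where $|\alpha|=s$ and $m\in\mathcal H$. To accommodate estimated factors, $m$ may differ from $m_*(x)=\mathbb E[Y\mid X=x]$ by $\delta$ in $L_2(\mathbb P)$.

### 2.2 Splitting the derivative into bands

We work on $\mathcal X_0=[0,1/2]^D$. The other $2^D-1$ subcubes are handled with reflected kernels.

Let $L\ge\underline\beta$ be the constant in Lemma A.1. Take a smooth kernel $K$ supported in $(0,1/2)^D$, with integral one and vanishing moments of orders $1,\dots,L$. Set $S_hf(x)=\int K(u)f(x+hu)\,du$ and $h_j=2^{-j}$, and define

$$
U_0=\partial^\alpha S_1,\qquad U_j=h_j^s\,\partial^\alpha(S_{h_j}-S_{2h_j})\quad(j\ge1).
$$

Then, uniformly on $\mathcal X_0$,

$$
\partial^\alpha m=\sum_{j\ge0}h_j^{-s}U_jm. \tag{2}
$$

Each $U_j$ is a convolution with a kernel whose $L_1$ norm is bounded in $j$. Hence $U_j$ and its adjoint $U_j^*$ are uniformly bounded in $L_2$ and $L_\infty$. We extend $U_j^*g$ by zero outside $\mathcal X$. For $j\ge1$, the value $U_jf(x)$ depends only on $f$ restricted to $x+[0,h_j]^D$, and it vanishes for polynomials of degree at most $L$.

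The accuracy sought in band $j$ is

$$
a_j=\max\left\{\max_{\mathcal P}\Big(h_j^\beta\wedge n^{-\frac{\beta}{2\beta+p}}\Big),\ \Big(\frac{h_j^{q(\underline\beta-1)}}{n}\Big)^{\frac1{2+q}},\ \Big(\frac{h_j^{\underline\beta}}{N}\Big)^{\frac1{1+q}},\ \frac{\log n}{\sqrt n},\ \delta\right\}. \tag{3}
$$

Band $j$ is *active* if $a_j<h_j^{\underline\beta}$. For each active band, Lemma A.2 supplies a finite set $\mathcal G_j$ of candidates for $U_jm$.

### 2.3 Balancing the design

Suppose that the design density is at least $1/\Lambda$ on $\mathcal X$. Let $a>0$, and let $\Psi$ be a finite family of bounded functions that vanish outside $\mathcal X$, each with a radius $\rho_\psi\ge a$. For $w\in[0,\Lambda]^N$ define

$$
\mathcal B(w)=\max_{\psi\in\Psi}\frac1{\rho_\psi}\left[\{\mathbb P_N(w\psi)^2\}^{1/2}+\frac1a\sup_{f\in\mathcal H}\Big|\mathbb P_N(w\psi f)-\int\psi f\Big|\right].
$$

This function is convex. Let $\widehat w$ be its minimizer of smallest Euclidean norm, and put

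$$
\widehat I(\psi)=\frac1n\sum_{i=1}^n\widehat w_iY_i\psi(X_i). \tag{4}
$$

The weights use no responses, and they treat labeled and unlabeled covariates symmetrically.

### 2.4 Summary of the proposed method

1. Set $\widehat g_j=0$ in every inactive band.
2. In an active band, compute (4) with $a=a_j$, using the functions $\psi=U_j^*(g-g')$ and radii $\rho_\psi=\|g-g'\|+a_j$ for $g,g'\in\mathcal G_j$.
3. Let $\widehat g_j$ minimize $\|g\|^2-2\widehat I(U_j^*g)$ over $g\in\mathcal G_j$.
4. Return $\widehat m_\alpha=\sum_jh_j^{-s}\widehat g_j$.

## 3 Theoretical properties of estimators and tests

### 3.1 Convergence rate of the estimator

**Assumption 3.1 (Data generating process).** The covariate $X$ has a density $\pi$ with $\pi\ge1/\Lambda$ on $\mathcal X$. The function $m_*$ is bounded by a constant, and $\mathbb E[e^{\lambda(Y-m_*(X))}\mid X]\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$.

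**Assumption 3.2 (Function class).** We have $m\in\mathcal H$, $1\le s<\underline\beta$, and $\mathbb E[(m_*-m)^2(X)\mathbf 1\{X\in\mathcal X\}]\le\delta^2\le1$.

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2,*

$$
\mathbb E\|\widehat m_\alpha-\partial^\alpha m\|\le C\big(r_n+d_N+\delta^{1-s/\underline\beta}\big).
$$

Section C.1 contains the proof.

**Remark 3.1 (Latent factors).** Consider the setting of Fan, Wang and Zhao (2024) with as many projections as factors. Let $X$ consist of the diversified factor and the candidate variable. Their Assumption A.2 and Lemma B.2 place $m_*$ within $C\delta_{\rm f}$ of a function $g_0$, which is a compositional function preceded by a linear map. Here $\delta_{\rm f}$ is their factor approximation error. A linear layer may be assigned arbitrarily large smoothness, so it changes none of $\kappa$, $\underline\beta$ and $r_n$. Theorem 3.1 therefore applies to $g_0$, with $\delta\asymp\delta_{\rm f}$, on any cube where Assumption 3.1 holds.

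### 3.2 Perturbations concealed by the design

The next theorem is the source of the design term. Its perturbation $\zeta$ may depend on all coordinates and need not be smooth.

**Theorem 3.2.** *Fix $\beta>1$, $p\le D/2$, $\Lambda>1$ and $\eta>0$. Let $z^{(1)},z^{(2)}$ be disjoint blocks of $p$ coordinates of $x$. Let $\mathcal A$ consist of the functions $f_1(z^{(1)})+f_2(z^{(2)})$ with $f_1,f_2$ both $(\beta,p)$-smooth.*

*For every measurable $\zeta:\mathcal X\to[0,1]$ and every $0\le a\le N^{-\beta/p-\eta}$, there are priors $\Pi_0,\Pi_1$ on pairs $(\pi,f)$, where $f\in\mathcal A$ and $\pi$ is a density on $\mathcal X$ with $\Lambda^{-1}\le\pi\le\Lambda$, with the following property. For $\iota\in\{0,1\}$, let $P_\iota$ be the law of $(X_i,Y_i)_{i\le N}$ when $(\pi,f)\sim\Pi_\iota$, the $X_i$ are i.i.d. from $\pi$, and*

$$
Y_i=f(X_i)+\iota\,a\,\zeta(X_i)+\varepsilon_i
$$

*with independent standard normal errors. Then $\mathrm{TV}(P_0,P_1)\to0$ as $N\to\infty$, uniformly in $\zeta$ and $a$.*

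The proof is in Section C.2, and its idea is as follows. Divide each block into slightly more than $N$ cells. An observation links a cell of the first block to a cell of the second, and these links form only small acyclic clusters. Hence some member of $\mathcal A$ interpolates $-a\zeta$ on the sample. The difficulty is that $f$ must be chosen before the sample is drawn. We couple $f$ with $\pi$ so that, given the covariates, the posterior moments of $f$ are shifted by exactly this interpolant.

### 3.3 The minimax rate

**Assumption 3.3 (Model for minimax statements).** We have $l\ge2$, $D\ge2\max_{\mathcal P}p+1$, $1\le s<\underline\beta$ and $\Lambda>1$. The model consists of all laws under which $X$ has a density on $\mathcal X$ between $\Lambda^{-1}$ and $\Lambda$, and $Y=m(X)+\varepsilon$ with $m\in\mathcal H$ and independent standard normal $\varepsilon$.

**Theorem 3.3.** *Under Assumption 3.3, for every $\eta>0$ and all $N\ge n$,*

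$$
c\,r_n+c_\eta N^{-\eta}d_N\ \le\ \inf_{\widehat m}\sup_{m,\pi}\mathbb E\|\widehat m-\partial_1^sm\|\ \le\ C(r_n+d_N).
$$

*If $\pi$ is given to the statistician, the minimax risk is of exact order $r_n$.*

See Section C.3 for the proof. In terms of exponents,

$$
N\approx r_n^{-1/\{\kappa(1-s/\underline\beta)\}}
$$

covariates are necessary and sufficient for the known-design rate. When $\kappa\ge1/2$, the labeled sample already suffices.

With a high-order kernel and the best bandwidth, the bound of Fan, Wang and Zhao (2024, Theorem 3.1) is $\nu_n^{1-1/\underline\beta}$, apart from logarithms and $\delta_{\rm f}$. Its exponent is $(1-1/\underline\beta)/(2+q)$. For $s=1$ and $N=n$, ours is the smallest of

$$
\min_{\mathcal P}\frac{1-1/\beta}{2+p/\beta},\qquad\frac{1-1/\underline\beta}{2+q/\underline\beta},\qquad\frac{1-1/\underline\beta}{q}.
$$

It is strictly larger than theirs unless a pair with $\beta=\underline\beta$ attains $\kappa$. Table 1 gives examples. In the last row all four exponents differ, and the design term disappears at $N=n^{6/5}$.

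| $\mathcal P$ | $\kappa$ | Smoothed network bound | Unknown design | Known design | Hardest single component |
|---|---|---|---|---|---|
| $(2,1),(4,4)$ | $1$ | $1/6$ | $1/5$ | $1/5$ | $1/5$ |
| $(2,1),(6,9)$ | $2/3$ | $1/7$ | $2/11$ | $2/11$ | $1/5$ |
| $(2,1),(10,60)$ | $1/6$ | $1/16$ | $1/12$ | $1/10$ | $9/80$ |

Table 1: Exponents of $1/n$ for estimating a first derivative when $N=n$.

### 3.4 Consequences for screening

**Theorem 3.4.** *Let Assumption 3.3 hold with $s=1$, and let $\eta>0$.*

*(i) For testing $\partial_1m\equiv0$ against $\|\partial_1m\|\ge\rho$, there is a test whose error probabilities are at most $C(r_n+d_N)/\rho$. If $\kappa<1/2$ and $\rho=N^{-\eta}d_N$, then for every test the sum of the two worst-case error probabilities is at least $1-o(1)$.*

*(ii) Let $\omega$ be a fixed continuously differentiable probability density supported in the interior of $\mathcal X$, and let $\theta=\int\omega\,\partial_1m$. Then*

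$$
c\,n^{-1/2}+c_\eta N^{-\kappa-\eta}\ \le\ \inf_{\widehat\theta}\sup_{m,\pi}\mathbb E|\widehat\theta-\theta|\ \le\ C\big(n^{-1/2}\log n+N^{-\kappa}\big).
$$

The proof is given in Section C.4. In part (ii), the design term matters for every $\kappa<1/2$, even when $\mathcal P$ has one element. The lower bound is then attained within the partially linear model $\theta x_1+f_1(z^{(1)})+f_2(z^{(2)})$. Thus, without an assumption on the design such as the score condition of Fan, Wang and Zhao (2024), root-$n$ accuracy requires $N\ge n^{1/(2\kappa)-o(1)}$.

## 4 Conclusion and further work

We have determined the minimax exponent for derivatives in hierarchical composition models, for an unknown design and any number of unlabeled covariates. Knowledge of the design does not affect the regression rate, but it can be worth a power of $n$ for derivatives and for screening.

Three matters remain open. We have not identified the subpolynomial factor in the design term. Theorem 3.4(i) locates the detection boundary only when $d_N\gtrsim r_n$. Finally, our estimator searches over finite nets and needs the parameters of $\mathcal H$, though not the tree. We make no claim about its computational cost.

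## A Supporting details for the upper bound

### A.1 Complexity of a band

Since $\underline\beta>1$, the chain rule bounds the $\underline\beta$-Hölder norms on $\mathcal X$ of all members of $\mathcal H$ by a constant. We compare components in the sup norm on a box $[-B,B]^p$, where $B$ is a large constant. In that norm, the $(\beta,p)$-smooth functions have an $\epsilon$-net of log-cardinality at most $C\epsilon^{-p/\beta}$ for $\epsilon\le1$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). We take the net inside the class.

All components are Lipschitz. Changing each by at most $\epsilon$ therefore changes the composition by at most $C\epsilon$. Consequently $\mathcal H$ has sup-norm $\epsilon$-nets of log-cardinality at most $C\epsilon^{-q}$.

**Lemma A.1.** *There are constants $L,C$ with the following property. Let $m,m'\in\mathcal H$ have the same tree, with $\|g_v-g_v'\|_\infty\le\epsilon_v$, and let $\epsilon=\max_v\epsilon_v$. On every cube $I\subset\mathcal X$ of side $h\le1$, the function $m-m'$ is uniformly within*

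$$
C\Big\{\max_v(\epsilon_v\wedge h^{\beta_v})+h^{\underline\beta-1}\epsilon\Big\} \tag{5}
$$

*of a polynomial of degree at most $L$.*

*Proof.* We use induction on the depth, the case of coordinate functions being trivial. Write $m=g(f)$ and $m'=g'(f')$, where $f,f'$ are vector valued, and let $v$ be the root. Then

$$
m-m'=G^\top(f-f')+(g-g')(f'),\qquad G=\int_0^1\nabla g\big(f'+t(f-f')\big)\,dt .
$$

The function $G$ has bounded $(\underline\beta-1)$-Hölder norm. On $I$ it is therefore within $Ch^{\underline\beta-1}$ of a Taylor polynomial $P_1$, and $|P_1|\le C$. Let $P_2$ be the polynomial given by the induction hypothesis for $f-f'$. Since $\|f-f'\|_\infty\le C\epsilon$, the difference

$$
G^\top(f-f')-P_1^\top P_2=(G-P_1)^\top(f-f')+P_1^\top(f-f'-P_2)
$$

is bounded by a multiple of (5).

If $\epsilon_v\le h^{\beta_v}$, approximate $(g-g')(f')$ by zero. Otherwise, let $P_3$ be a Taylor polynomial of $f'$, with error $Ch^{\underline\beta}$ on $I$. The sets $f'(I)$ and $P_3(I)$ lie in a common cube $I'\subset[-B,B]^{p_v}$ of side $Ch$. On $I'$, the function $g-g'$ is within $Ch^{\beta_v}\le C\epsilon_v$ of a Taylor polynomial $P_4$.

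Thus $|P_4|\le C\epsilon_v$ on $I'$. By scaling and the equivalence of norms on polynomials of bounded degree, $|\nabla P_4|\le C\epsilon_v/h$ there. Hence

$$
|(g-g')(f')-P_4(P_3)|\le Ch^{\beta_v}+C\epsilon_vh^{\underline\beta-1}\quad\text{on }I.
$$

The degrees remain bounded because the depth is fixed. ∎

**Lemma A.2.** *For all $j$ and $m\in\mathcal H$, we have $\|U_jm\|_\infty\le Ch_j^{\underline\beta}$. For each active $j$, there is a set $\mathcal G_j\subset U_j\mathcal H$ with $\log|\mathcal G_j|\le Cna_j^2$ that is a $Ca_j$-net of $U_j\mathcal H$ in sup norm.*

*Proof.* The first claim follows from Taylor's formula. For the second, drop the index $j$. Set $\epsilon_v=a$ if $h^{\beta_v}>a$, and $\epsilon_v=ah^{1-\underline\beta}$ otherwise. In both cases $\epsilon_v\le1$, and (5) is at most $Ca$.

Let $\mathcal G$ consist of the functions $Um'$, where $m'$ has any tree and its components range over $\epsilon_v$-nets. Lemma A.1 gives the approximation property for $j\ge1$, and the Lipschitz bound gives it for $j=0$. Moreover,

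$$
\log|\mathcal G|\lesssim(ah^{1-\underline\beta})^{-q}+\sum_{(\beta,p)\in\mathcal P:\ h^\beta>a}a^{-p/\beta}.
$$

The second entry of (3) bounds the first term by $na^2$. If $h^\beta>a$, the first entry of (3) forces $a\ge n^{-\beta/(2\beta+p)}$, so $a^{-p/\beta}\le na^2$. ∎

### A.2 Accuracy of the balanced averages

**Proposition A.3.** *Let Assumptions 3.1 and 3.2 hold. Suppose that*

$$
n^{-1/2}\log n\le a\le1,\qquad Na^q\ge1,\qquad\log|\Psi|\le C_0na^2,
$$

*and that every $\psi\in\Psi$ satisfies*

$$
\|\psi\|\le C_0\rho_\psi,\qquad\|\psi\|_\infty\le C_0\min(1,Na^q\rho_\psi).
$$

*Put $\widehat\delta^2=\mathbb P_N\{(m_*-m)^2\mathbf 1_{\mathcal X}\}$. With probability at least $1-Ce^{-na^2}$,*

$$
\Big|\widehat I(\psi)-\int\psi m\Big|\le C\rho_\psi(a+\widehat\delta)\quad\text{for all }\psi\in\Psi.
$$

*Proof.* Write $\rho=\rho_\psi$ and $b=\|\psi\|_\infty$.

*Step 1: good weights exist.* Let $w^0_i=\mathbf 1\{X_i\in\mathcal X\}/\pi(X_i)$. The variable $(w^0\psi)^2$ is bounded by $C$ and has mean at most $C\rho^2$. Bernstein's inequality and a union bound give, with probability $1-Ce^{-na^2}$,

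$$
\mathbb P_N(w^0\psi)^2\le C(\rho^2+\rho a+a^2)\le C\rho^2\quad\text{for all }\psi.
$$

For a fixed $\phi$ with $\|\phi\|_\infty\le C\epsilon$, Bernstein's inequality also gives, with probability $1-2e^{-x}$,

$$
\Big|\mathbb P_N(w^0\psi\phi)-\int\psi\phi\Big|\le C\epsilon\Big(\rho\sqrt{x/N}+bx/N\Big). \tag{6}
$$

Let $\epsilon_i=2^{-i}$ for $0\le i\le i_0$, where $\epsilon_{i_0}\le a<2\epsilon_{i_0}$. Given $f\in\mathcal H$, let $f_i$ be its approximant in an $\epsilon_i$-net, and set $f_{-1}=0$. Apply (6) to all possible differences $f_i-f_{i-1}$ and all $\psi$, with $x=C_1(na^2+\epsilon_i^{-q})$. For large $C_1$, the total failure probability is at most $Ce^{-na^2}$.

Since $n\le N$, the resulting bounds sum to at most a multiple of

$$
\rho a+ba^2+\frac{\rho}{\sqrt N}\big(\log n+a^{1-q/2}\big)+\frac bN\big(\log n+a^{1-q}\big).
$$

By the hypotheses, this is at most $Ca\rho$. The remainder $f-f_{i_0}$ contributes at most $Ca\rho$ by the Cauchy–Schwarz inequality. Hence $\mathcal B(\widehat w)\le\mathcal B(w^0)\le C$ with probability $1-Ce^{-na^2}$.

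On this event, with $t_i=\widehat w_i\psi(X_i)$,

$$
\mathbb P_Nt^2\le C\rho^2,\qquad\Big|\mathbb P_N(tm_*)-\int\psi m\Big|\le C\rho(a+\widehat\delta). \tag{7}
$$

*Step 2: passing to the labeled sample.* Condition on the unordered collection of covariates, which determines whether $\mathcal B(\widehat w)\le C$. The weights are equivariant under permutations. The labeled pairs $(X_i,\widehat w_i)$ are therefore a sample without replacement from the $N$ pairs.

Exponential moments of sums under sampling without replacement are at most those under sampling with replacement (Hoeffding, 1963, Theorem 4). Integrating out the noise first, we obtain, for $|\lambda|\le c$,

$$
\mathbb E\exp\Big(\lambda\sum_{i\le n}t_iY_i\Big)\le\Big[\mathbb P_N e^{\lambda tm_*+\lambda^2\sigma^2t^2/2}\Big]^n\le\exp\big\{n\lambda\mathbb P_N(tm_*)+Cn\lambda^2\mathbb P_Nt^2\big\}.
$$

The last step uses $|t_i|\le C$ and $e^u\le1+u+u^2$ for $|u|\le1$. Take $\lambda=\pm ca/\rho$. Markov's inequality and a union bound show that $|\widehat I(\psi)-\mathbb P_N(tm_*)|\le Ca\rho$ for all $\psi$, with conditional probability $1-Ce^{-na^2}$. Combine this with (7). ∎

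## B Supporting details for the lower bound

### B.1 Prescribing posterior moments

Fix integers $J,k$ and a finite set $\mathcal L$ of labels. A *pattern* $T$ consists of a vertex set $V(T)$ and a multiset of between $1$ and $k$ edges. Each edge $e$ is an ordered $J$-tuple of distinct vertices and carries a label $\ell_e\in\mathcal L$. We require that every vertex lie in an edge and that $T$ be connected.

An isomorphism is a bijection of vertices that preserves the multiset of labeled edges. A function $\phi(T,v)$, $v\in V(T)$, is *invariant* if it is unchanged by isomorphisms. If each vertex has a type $\xi_v$, we write $\xi_e$ for the tuple of types along $e$.

**Lemma B.1.** *There exist a finite set $\mathcal T$, a function $W:\mathcal L\times\mathcal T^J\to[0,1]$, a Markov kernel $Q_0$ from $\mathcal T$ to $[-1,1]$, and constants $c_0,\epsilon_0>0$ and $\gamma\ge0$ with the following property.*

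*For every $0<\epsilon\le\epsilon_0$ and every invariant $\phi$ with $|\phi|\le c_0\epsilon^\gamma$, there is a Markov kernel $Q_1$ from $\mathcal T$ to $[-1,1]$ such that the following holds for all patterns $T$ simultaneously. Draw $\xi\in\mathcal T^{V(T)}$ with probability proportional to*

$$
\prod_{e}\{1+\epsilon W(\ell_e,\xi_e)\}. \tag{8}
$$

*Given $\xi$, draw $F_v^\iota\sim Q_\iota(\cdot\mid\xi_v)$ independently. Then the vectors $(F_v^1)_v$ and $(F_v^0+\phi(T,v))_v$ have the same mixed moments of total order at most $k$.*

*Proof.* Consider pairs $\mathfrak c=(T,\nu)$, where $\nu$ assigns nonnegative integers to the vertices and $1\le\sum_v\nu_v\le k$. Keep one pair from each isomorphism class, and let $R$ be their number.

For a finite type set $\mathcal T$, take real arrays $\Omega$ on $\mathcal L\times\mathcal T^J$ and $\mu=(\mu_i(\xi))_{1\le i\le k,\,\xi\in\mathcal T}$. With the convention $\mu_0\equiv1$, define

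$$
\Phi_{\mathfrak c}(\Omega,\mu)=\sum_{\xi\in\mathcal T^{V(T)}}\ \prod_e\Omega(\ell_e,\xi_e)\prod_v\mu_{\nu_v}(\xi_v).
$$

If $\Omega=1+\epsilon W$ and $\mu$ lists the moments of a kernel, then $\Phi_{\mathfrak c}$ is the mixed moment of order $\nu$ multiplied by $Z_T$, the sum of (8) over $\xi$.

*Step 1: linear independence.* For a type set $\mathcal T_0$ of size $kJ$, the polynomials $\Phi_{\mathfrak c}$ are linearly independent. To see this, take a nontrivial linear combination. Among the pairs with a nonzero coefficient, choose $\mathfrak c$ with the most vertices, and consider the monomial produced by an injective $\xi$.

Suppose that a pair $\mathfrak c'$ in the combination produces the same monomial through $\xi'$. Every vertex lies in an edge, so $\xi'$ has the same image as $\xi$. By maximality, $\xi'$ is injective. Then $\xi^{-1}\circ\xi'$ is an isomorphism, and $\mathfrak c'=\mathfrak c$. The monomial therefore does not cancel.

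*Step 2: a Jacobian of full rank.* By Step 1 there are points $(\Omega^u,\mu^u)$, $u=1,\dots,R$, for which the matrix $[\Phi_{\mathfrak c}(\Omega^u,\mu^u)]$ is invertible. Let $\mathcal T$ be the disjoint union of $R$ copies of $\mathcal T_0$. Place $(\Omega^u,\mu^u)$ on the $u$th copy, and set $\Omega=0$ on tuples that meet different copies. Because patterns are connected,

$$
\Phi_{\mathfrak c}(\Omega,\mu)=\sum_u\Phi_{\mathfrak c}(\Omega^u,\mu^u).
$$

The derivative in the direction that rescales $\mu^u$ equals $\#\{v:\nu_v\ge1\}\,\Phi_{\mathfrak c}(\Omega^u,\mu^u)$. Hence $\partial\Phi/\partial\mu$ has rank $R$ at this point, and one of its $R\times R$ minors, $\Delta(\Omega,\mu)$, is a nonzero polynomial.

The vectors of the first $k$ moments of laws on $[-1,1]$ form a convex set with nonempty interior. A nonzero polynomial cannot vanish on an open set. We can thus choose $W$ with entries in $(0,1)$, and $\mu^*$ with each $\mu^*(\xi)$ in that interior, such that $\Delta(1+W,\mu^*)\ne0$. Let $Q_0$ have moments $\mu^*$.

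The polynomial $\epsilon\mapsto\Delta(1+\epsilon W,\mu^*)$ is nonzero. For some $\gamma_0\ge0$ and $\epsilon_0\in(0,1]$, its absolute value is therefore at least $c\epsilon^{\gamma_0}$ on $(0,\epsilon_0]$.

*Step 3: solving the equations.* Fix $\Omega=1+\epsilon W$, and vary only the $R$ coordinates of $\mu$ that enter the minor. The Jacobian $\Gamma$ at $\mu^*$ satisfies $\|\Gamma^{-1}\|_{\rm op}\le C\epsilon^{-\gamma_0}$. The second derivatives are bounded near $\mu^*$, uniformly in $\epsilon$.

If $|y-\Phi(\mu^*)|\le c\epsilon^{2\gamma_0}$, the map $\mu\mapsto\mu-\Gamma^{-1}(\Phi(\mu)-y)$ is thus a contraction of a ball of radius $c'\epsilon^{\gamma_0}$ about $\mu^*$ into itself. For small $c'$, this ball consists of valid moment arrays. Apply this with

$$
y_{\mathfrak c}=Z_T\,\mathbb E\prod_v\{F_v^0+\phi(T,v)\}^{\nu_v}.
$$

By invariance, $y_{\mathfrak c}$ depends only on the isomorphism class. It differs from $\Phi_{\mathfrak c}(\mu^*)$ by at most $C\sup|\phi|$. With $\gamma=2\gamma_0$ and small $c_0$, the fixed point gives the moments of $Q_1$. ∎

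### B.2 Interpolating on small clusters

Use the blocks of Theorem 3.2, and let $M=\lceil N^{(1+2/k)/p}\rceil$ with $k\ge2$. Fix a smooth $\varphi:\mathbb R^p\to[0,1]$ that equals one on $[0,1]^p$ and is supported in $(-1,2)^p$. For each vertex $v=(t,b)\in\{1,2\}\times\{-1,\dots,M\}^p$, set

$$
\varphi_v(x)=\varphi(Mz^{(t)}-b).
$$

Almost every $x$ has two *home vertices* $(t,\lfloor Mz^{(t)}\rfloor)$, $t=1,2$, and $\varphi_v(x)=1$ at both. Let $e(x)$ list, in a fixed order, the $J=2\cdot3^p$ vertices obtained by adding an element of $\{-1,0,1\}^p$ to a home vertex. Then $\varphi_v(x)=0$ unless $v\in e(x)$.

The edges $e(X_1),\dots,e(X_N)$ split into connected components, which we call *clusters*. An *elimination order* of a cluster is an ordering $i_1,i_2,\dots$ of its observations, together with pivots $v_1,v_2,\dots$, such that $v_u$ is a home vertex of $X_{i_u}$ and lies in none of $e(X_{i_1}),\dots,e(X_{i_{u-1}})$. Call the sample *good* if every cluster has at most $k$ observations and has an elimination order.

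**Lemma B.2.** *The sample is good with probability tending to one, uniformly over densities $\pi\le\Lambda$ on $\mathcal X$.*

*Proof.* Say that two observations meet in block $t$ if their edges share a vertex of that block. Under the uniform density, this has probability at most $5^pM^{-p}$ given either observation, and the two blocks are independent. Passing to $\pi$ multiplies the probability of an event involving at most $k+1$ observations by at most $\Lambda^{k+1}$.

A cluster of size greater than $k$ contains $k+1$ observations joined by a tree of meetings. This has probability at most $CN^{k+1}M^{-pk}\le C/N$.

In a smaller cluster, repeatedly remove an observation that meets no remaining observation in one of the two blocks. Place it last among the remaining ones, with its home vertex in that block as pivot. This produces an elimination order unless we reach a set of $j\in[2,k]$ observations, each of which meets another in block 1 and another in block 2. In each block, the meetings then contain a forest with at least $j/2$ links. Such a set exists with probability at most $C\sum_{j=2}^k(N/M^p)^j$, which tends to zero. ∎

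The interpolant depends on real numbers, whereas Lemma B.1 requires finitely many labels. We resolve this with binary expansions $y=\sum_{r\ge1}2^{-r}y^{[r]}$ for $y\in[0,1]$.

For $\mathbf r=(r_1,\dots,r_k)\in\mathbb N^k$, let $\ell^{\mathbf r}(x)$ record the digits in positions $r_1,\dots,r_k$ of the $J+1$ numbers $\zeta(x)$ and $\varphi_v(x)$, $v\in e(x)$. Thus $\mathcal L=\{0,1\}^{k(J+1)}$. Write $T^{\mathbf r}$ for a cluster $T$ with these labels, and put $|\mathbf r|=\sum_ur_u$.

**Lemma B.3.** *There is an invariant function $\vartheta$ on patterns, with $|\vartheta|\le2^k$, such that for every cluster $T$ of a good sample the numbers*

$$
\theta_v=\sum_{\mathbf r\in\mathbb N^k}2^{-|\mathbf r|}\vartheta(T^{\mathbf r},v)
$$

*satisfy $\sum_{v\in V(T)}\theta_v\varphi_v(X_i)=-\zeta(X_i)$ for every observation $i$ in $T$.*

*Proof.* Fix an elimination order. Give non-pivots the value zero, and define recursively

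$$
\theta_{v_u}=-\zeta(X_{i_u})-\sum_{u'<u}\theta_{v_{u'}}\varphi_{v_{u'}}(X_{i_u}).
$$

We have $\varphi_{v_u}(X_{i_u})=1$, and the bumps of later pivots vanish at $X_{i_u}$. So these numbers interpolate $-\zeta$.

Now run the same recursion, but in step $u$ replace the values of $\zeta$ and $\varphi_v$ by their $r_u$th digits. Call the result $\theta_v^{\mathbf r}$. By induction, $|\theta^{\mathbf r}_{v_u}|\le2^{u-1}$, and $\theta^{\mathbf r}_{v_u}$ depends only on $r_1,\dots,r_u$. If the $r_u$ are independent with $\mathbb P(r_u=r)=2^{-r}$, induction therefore gives $\mathbb E\theta^{\mathbf r}_v=\theta_v$.

The modified recursion uses only the labeled pattern and the elimination order. The home vertices occupy fixed positions in an edge, so it makes sense for any pattern. Define $\vartheta$ as its average over all elimination orders, and as zero if there are none. This function is invariant, and averaging preserves interpolation. ∎

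## C Proofs of the main theorems

### C.1 Proof of Theorem 3.1

In an inactive band, the error is at most $Ch_j^{\underline\beta}$ by Lemma A.2.

Consider an active band and drop the index $j$. The third entry of (3) gives $Na^{1+q}\ge h^{\underline\beta}>a$. Thus $Na^q\ge1$, and each $\psi=U^*(g-g')$ satisfies

$$
\|\psi\|\le C\rho_\psi,\qquad\|\psi\|_\infty\le Ch^{\underline\beta}\le C\min(1,Na^q\rho_\psi).
$$

Hence Proposition A.3 applies. Choose $g_0\in\mathcal G$ within $Ca$ of $Um$, and put $\psi=U^*(\widehat g-g_0)$. On the event of the proposition, the definition of $\widehat g$ gives

$$
\|\widehat g-Um\|^2\le\|g_0-Um\|^2+2\Big\{\widehat I(\psi)-\int\psi m\Big\}\le Ca^2+C(\|\widehat g-Um\|+a)(a+\widehat\delta).
$$

So $\|\widehat g-Um\|\le C(a+\widehat\delta)$ on that event. Elsewhere the error is at most $C$, and $e^{-na^2}\le e^{-\log^2n}\lesssim a$. Since $\mathbb E\widehat\delta\le\delta\le a$, we get $\mathbb E\|\widehat g-Um\|\le Ca$.

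By (2), the risk is at most $C\sum_jh_j^{-s}(h_j^{\underline\beta}\wedge a_j)$. For $\beta>s$, $0\le t<\beta$ and $0<\epsilon\le1$, splitting the following sum at $h_j=\epsilon^{1/(\beta-t)}$ shows that

$$
\sum_jh_j^{-s}(h_j^\beta\wedge\epsilon h_j^t)\lesssim\epsilon^{\frac{\beta-s}{\beta-t}}+\epsilon\log(e/\epsilon). \tag{9}
$$

Apply (9) to each entry of (3). The first terms on the right are, in order,

$$
n^{-\frac{\beta-s}{2\beta+p}}\ \ \big((\beta,p)\in\mathcal P\big),\qquad n^{-\frac{\underline\beta-s}{2\underline\beta+q}},\qquad d_N,\qquad\Big(\frac{\log n}{\sqrt n}\Big)^{1-s/\underline\beta},\qquad\delta^{1-s/\underline\beta}.
$$

The first, second and fourth of these are $O(r_n)$.

For the first four entries, $\epsilon\lesssim\nu_n=n^{-1/(2+q)}$. Their logarithmic terms are therefore at most $C\nu_n\log n\lesssim\nu_n^{1-s/\beta_*}\le r_n$. Finally, $\delta\log(e/\delta)\lesssim\delta^{1-s/\underline\beta}$. ∎

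### C.2 Proof of Theorem 3.2

Choose $k\ge2$ with $2\beta/(pk)<\eta$ and $k\beta/p\ge1$, and use the notation of Section B.2. Let $A=cM^{-\beta}$, with $c$ so small that $A\sum_vF_v\varphi_v\in\mathcal A$ whenever all $|F_v|\le1$. Then

$$
\tau:=a/A\to0,\qquad NA^{k+1}\to0 .
$$

*Step 1: the kernels.* Apply Lemma B.1 with $J$, $k$ and $\mathcal L$ as in Section B.2. For each $\mathbf r\in\mathbb N^k$, which we call a *layer*, put

$$
\sigma_{\mathbf r}=\prod_{u=1}^k\frac1{2r_u^2},\qquad\epsilon_{\mathbf r}=(\epsilon_0\wedge\log\Lambda)\,\sigma_{\mathbf r},\qquad\phi_{\mathbf r}=\frac{\tau\,2^{-|\mathbf r|}}{\sigma_{\mathbf r}}\,\vartheta .
$$

We have $\sum_{\mathbf r}\sigma_{\mathbf r}\le1$ and $\sup_{\mathbf r}2^{-|\mathbf r|}\sigma_{\mathbf r}^{-\gamma-1}<\infty$. For large $N$, it follows that $|\phi_{\mathbf r}|\le c_0\epsilon_{\mathbf r}^\gamma$ in every layer. Let $Q_1^{\mathbf r}$ be the kernel that Lemma B.1 provides for $(\epsilon_{\mathbf r},\phi_{\mathbf r})$, and set $Q_0^{\mathbf r}=Q_0$.

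*Step 2: the priors.* Give every vertex a type $\xi_v^{\mathbf r}\in\mathcal T$ in every layer, and let $d\xi$ be the uniform product measure on these types. Define

$$
\widetilde\pi_\xi(x)=\prod_{\mathbf r}\Big\{1+\epsilon_{\mathbf r}W\big(\ell^{\mathbf r}(x),\xi^{\mathbf r}_{e(x)}\big)\Big\},\qquad Z_\xi=\int_{\mathcal X}\widetilde\pi_\xi,\qquad\pi_\xi=\widetilde\pi_\xi/Z_\xi .
$$

The product converges uniformly and lies in $[1,\Lambda]$. Hence $\Lambda^{-1}\le\pi_\xi\le\Lambda$.

Under both priors, draw $\xi$ from the law proportional to $Z_\xi^N\,d\xi$. Under $\Pi_\iota$, given $\xi$, draw $F_v^{\mathbf r}\sim Q_\iota^{\mathbf r}(\cdot\mid\xi_v^{\mathbf r})$ independently. Then set

$$
F_v=\sum_{\mathbf r}\sigma_{\mathbf r}F_v^{\mathbf r},\qquad f=A\sum_vF_v\varphi_v,\qquad\pi=\pi_\xi .
$$

The covariates have the same law under $P_0$ and $P_1$. By Lemma B.2, it suffices to compare the conditional laws of the responses given a good sample.

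*Step 3: the posterior.* The factor $Z_\xi^N$ cancels the normalizing constants in the likelihood. Given the covariates, $\xi$ thus has law proportional to $\prod_i\widetilde\pi_\xi(X_i)\,d\xi$. This law is a product over layers and clusters, and the factor for layer $\mathbf r$ and cluster $T$ is (8) for $T^{\mathbf r}$ with $\epsilon=\epsilon_{\mathbf r}$. The vectors $(F_v^{\mathbf r})_{v\in V(T)}$ are therefore conditionally independent over the pairs $(\mathbf r,T)$.

The moments up to order $k$ of a sum of independent vectors are determined by those of the summands. By bounded convergence, this also holds for our series. Lemma B.1 now shows that $(F_v)_{v\in V(T)}$ under $\Pi_1$ has the same conditional moments up to order $k$ as the vector

$$
F_v+\sum_{\mathbf r}\sigma_{\mathbf r}\phi_{\mathbf r}(T^{\mathbf r},v)=F_v+\tau\theta_v,\qquad v\in V(T),
$$

under $\Pi_0$. By Lemma B.3, this shift changes $f(X_i)$ by $-A\tau\zeta(X_i)=-a\zeta(X_i)$. Consequently the mean vector

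$$
\big(f(X_i)+\iota a\zeta(X_i)\big)_{i\in T}
$$

has the same conditional moments up to order $k$ for $\iota=0$ and $\iota=1$.

*Step 4: total variation.* These mean vectors have dimension at most $k$, are bounded by $CA$, and are conditionally independent across clusters. Expand the Gaussian density in its mean to order $k$. The polynomial terms have equal expectations under the two priors, and the remainder has $L_1$ norm at most $CA^{k+1}$. Summing over at most $N$ clusters bounds the conditional total variation distance by $CNA^{k+1}$, which tends to zero. ∎

### C.3 Proof of Theorem 3.3

The upper bound is Theorem 3.1 with $\delta=0$. If $\pi$ is known, we can simulate unlabeled covariates until $d_N\le r_n$.

*The term $r_n$.* Take $\pi$ uniform, so that unlabeled covariates carry no information. Divide $\mathcal X$ into $M^p$ cells according to $z=(x_1,\dots,x_p)$. Suppose that functions $m_\omega\in\mathcal H$, $\omega\in\{0,1\}^{M^p}$, have these properties:

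- on each cell, $m_\omega$ depends only on the bit of that cell;
- $n\|m_\omega\|_\infty^2\lesssim M^p$;
- flipping a bit changes $\partial_1^sm_\omega$ by at least $c\rho M^{-p/2}$ in $L_2$ of the cell.

Neighboring hypotheses then have bounded Kullback–Leibler divergence. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every decoder of $\omega$ has worst-case expected Hamming error at least $cM^p$.

Given an estimator, decode each bit by the nearer derivative on its cell. With Hamming error $H$, the loss is at least $c\rho(H/M^p)^{1/2}\ge c\rho H/M^p$. The minimax risk is therefore at least $c\rho$.

Let $\phi$ be smooth, supported in $(0,1)^p$, and equal to one on $[1/4,3/4]^p$. For $(\beta,p)\in\mathcal P$, take

$$
M=\lceil n^{1/(2\beta+p)}\rceil,\qquad m_\omega=cM^{-\beta}\sum_b\omega_b\phi(Mz-b).
$$

This gives Stone's bound $\rho=n^{-(\beta-s)/(2\beta+p)}$.

Next take $p=p_*$, $h=n^{-1/(2\underline\beta+q)}$ and $M=\lceil h^{-1/\beta_*}\rceil$, and set

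$$
m_\omega=ch^{\underline\beta}\sin(f_\omega/h),\qquad f_\omega=x_1+ch\sum_b\omega_b\phi(Mz-b).
$$

For small $c$, the inner function is $(\beta_*,p_*)$-smooth and the outer function has smoothness $\underline\beta$. So $m_\omega\in\mathcal H_2$. Also $nh^{2\underline\beta}=h^{-q}\asymp M^{p_*}$.

On the part of cell $b$ where $\phi=1$,

$$
\partial_1^sm_\omega=ch^{\underline\beta-s}\sin^{(s)}(x_1/h+c\omega_b).
$$

This region spans many periods, because $Mh\to0$. We may thus take $\rho=h^{\underline\beta-s}$. Since $(\beta-s)/(2\beta+q)$ increases with $\beta$, the two constructions together give $cr_n$.

*The term $d_N$.* If $q\le2$, then $d_N\le r_n$ and nothing remains to prove. Otherwise $p_*\ge3$, so a sum of three arguments is an admissible component.

Apply Theorem 3.2 with $(\beta_*,p_*)$, with blocks that exclude $x_1$, and with

$$
a=N^{-\kappa-\eta},\qquad h=(a/c)^{1/\underline\beta},\qquad\zeta(x)=\sin^2(x_1/h).
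$$

For small $c$, the function $a\zeta$ is an admissible component of smoothness $\underline\beta$. Both priors are thus supported in the model.

Under $\Pi_0$, we have $\partial_1^sm=0$. Under $\Pi_1$, the derivative $\partial_1^sm$ is a fixed function with norm of order

$$
ah^{-s}\asymp N^{-\eta(1-s/\underline\beta)}d_N. \tag{10}
$$

The two mixtures are asymptotically indistinguishable even when all $N$ responses are revealed. An estimator whose risk is below a small multiple of (10) would distinguish them, by Markov's inequality. This proves the lower bound. ∎

### C.4 Proof of Theorem 3.4

(i) Reject when the estimator of Theorem 3.1 has norm greater than $\rho/2$. Markov's inequality bounds both error probabilities.

For the converse, use the last two priors of Section C.3. The first is supported on the null. By (10), the second is supported on the alternative for large $N$. The sum of the errors is therefore at least $1-\mathrm{TV}(P_0,P_1)$, which tends to one.

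(ii) Integration by parts gives $\theta=\int\psi m$ with $\psi=-\partial_1\omega$. Apply Proposition A.3 with $\Psi=\{\psi\}$, $\rho_\psi=1$ and $a=\max(n^{-1/2}\log n,N^{-\kappa})$. The estimator $\widehat I(\psi)$ has a bounded second moment, so the exceptional event contributes at most $Ce^{-na^2/2}\lesssim a$ to the risk. This gives the upper bound.

The two hypotheses $m=0$ and $m=x_1/\sqrt n$ give the lower bound $cn^{-1/2}$, which suffices when $\kappa\ge1/2$. When $\kappa<1/2$, we have $p_*\ge3$. Apply Theorem 3.2 with $(\beta_*,p_*)$, blocks that exclude $x_1$, $\zeta(x)=x_1$ and $a=N^{-\kappa-\eta}$. Then $\theta=0$ under $\Pi_0$ and $\theta=a$ under $\Pi_1$, so the minimax risk is at least $ca$. ∎
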